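\documentclass[10pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\An}{\mathbb{A}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}_0}
\newcommand{\G}{\mathcal{G}}
\newcommand{\om}{\omega}
\newcommand{\Om}{\Omega}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\flux}{flux}

\title[Limits of shear flow stabilization]{Frozen-in vorticity and the limits of
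Hall MHD shear flow stabilization in a three-dimensional channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Averaged quasimorphisms are used to decide which shear equilibria of ideal incompressible Hall magnetohydrodynamics, with spanwise magnetic field in a doubly periodic three-dimensional channel, can be stabilized in $H^1$ by a force in the symmetry direction. If open-loop controls are admitted, this is possible exactly when the product of the canonical vorticity and the stream function in the mean frame vanishes identically. Otherwise a fixed smooth perturbation of amplitude $\delta$ escapes within time $O(1/\delta)$ under every smooth control. In particular, the equilibria treated in the plane by Hochgerner cannot be stabilized in this channel.
\end{abstract}

\maketitle

\section{Introduction}

This paper is about the reach of symmetry actuation in ideal fluids. The method of controlled Lagrangians (\cite{BLM}) was carried over to charged fluids in \cite{H21}, and combined with double bracket dissipation and passivity based control in \cite{H23}. Section~4.1 of \cite{H23} poses the problem of stabilizing an equilibrium of three-dimensional Hall magnetohydrodynamic (MHD) flow. Section~4.4 then treats the shear flow
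\begin{equation}\label{e:sin}
 u_e=\sin(y)\,e_x,\qquad A_e=-\gamma e^{-1}u_e,\qquad 0\le\gamma<1,
\end{equation}
with respect to planar perturbations and the $H^1$ norm. Here $A_e$ is the magnetic potential and $e$ is the charge.

One may hope that a better feedback law handles three-dimensional perturbations as well. The control is strong enough to prescribe the entire velocity field, and the only constraint is that the canonical vorticity $\om=\curl(u+eA)$ is frozen into the flow. We determine exactly what this constraint allows for shear flows.

The domain is a channel with walls $y=0$ and $y=H$ which is periodic in $x$ and $z$. The equilibria are $u_e=U(y)e_x$, $A_e=A_1(y)e_x$ with arbitrary smooth profiles. Their canonical vorticity has the form $\Om(y)e_z$. Let $\bar U$ be the mean of $U$ and $\Psi(y)=\int_0^y(U-\bar U)$. The results, which concern smooth solutions, are as follows.
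\begin{enumerate}
\item If $\Om\Psi\not\equiv0$, there is a smooth perturbation which, when given amplitude $\delta$, leaves a fixed $H^1$ neighborhood within time $O(1/\delta)$ under every control (Theorem~\ref{thm:main}(1)). The uncontrolled solution stays for a time of the same order. For these data no control gains more than a constant factor in time.
\item If $\Om\Psi\equiv0$, the equilibrium is stabilizable in $H^1$ by open-loop controls which may depend on the tolerance and on the initial state (Theorem~\ref{thm:main}(2)). The obstruction in (1) is therefore the only one.
\item For $A_e=-\gamma e^{-1}u_e$ and any non-constant $U$, stabilization in this sense is possible if, and only if, $\gamma=1$ (Corollary~\ref{cor:gamma}). The whole family \eqref{e:sin} is excluded, for all channel dimensions.
\end{enumerate}

The obvious explanation for (1) would be that shear stretches vortex lines. This explanation fails: every shear flow has $H^1$-small perturbations which keep all frozen-in fields bounded for all time (Remark~\ref{rem:nostretch}). The obstruction comes instead from the way in which two families of vortex lines are entangled. The perturbation leaves most vortex lines of the equilibrium closed and creates others which join the walls. Any $n$ closed lines assign to a path a word in a free group. We evaluate a counting quasimorphism on this word and average over the lines. The resulting functional behaves like a circulation. It obeys a Stokes inequality, and its values on streamwise circles can be read off from the present state, however the lines have been braided in the past. The shear makes it grow linearly in time on segments normal to the wall, while the lines joining the walls keep it of order $1/\delta$.

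Counting quasimorphisms are due to Brooks \cite{Br}, and averaging over configurations of points is an idea of Gambaudo and Ghys \cite{GG}. Quasimorphisms which are bounded on simple curves appear in \cite{Ca,BM}. The closest work in fluid dynamics that we know of is the study of planar twisting in \cite{DEJ}. Item (2) adapts an averaging idea of Polterovich \cite{Po}. These relations are discussed in Section~\ref{sec:comp}.

The paper is restricted to the geometry described above. The planar analysis of \cite{H23} is neither used nor affected.

\section{Controlled Hall MHD flow}\label{sec:flow}

\subsection{Control problem}
Let $L,H>0$ and
\[
 \An=(\R/L\Z)\times[0,H],\qquad \T=\R/\Z,\qquad M=\An\times\T ,
\]
with coordinates $(x,y,z)$ and projection $\pi:M\to\An$. Thus the ends of the strip in \cite{H23} are identified, which makes $u_e$ tangent to the boundary, and a periodic spanwise direction is added. The words height, vertical, bottom and top refer to $y$. Subsets of $\An$, and functions on $\An$ or $[0,H]$, are identified with their pullbacks to $M$.

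Let $\X$ be the space of smooth divergence free vector fields tangent to $\partial M$, and let $\PP$ be the Leray projection onto $\X$. The control system of \cite[Section~4.1]{H23} for $u,A\in\X$ and $B=\curl A$ is
\begin{equation}\label{e:hall}
\begin{aligned}
 \dot u&=\PP\big(-(u\cdot\nabla)u+\curl B\times B+\F\big),\\
 \dot A&=\PP\big((u-e^{-1}\curl B)\times B-e^{-1}\F\big).
\end{aligned}
\end{equation}
A \emph{solution} is a triple $(u,A,\F)$ which is smooth in space and time and satisfies \eqref{e:hall}. No bound is imposed on $\F$. We write $\nu=u+eA$ and $\om=\curl\nu$, and $\phi_t$ for the flow of $u$. The following form of Kelvin's theorem is well known (\cite{Holm,H23}).

\begin{proposition}\label{prop:kelvin}
Every solution satisfies $\dot\nu=\PP(u\times\om)$, and therefore
\begin{equation}\label{e:frozen}
 \nu_t=\PP\big((\phi_{t*}\nu_0^\flat)^\sharp\big),\qquad
 \om_t\circ\phi_t=(\nabla\phi_t)\,\om_0 .
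\end{equation}
Conversely, every smooth curve $u_t$ in $\X$ and every $A_0\in\X$ belong to a solution.
\end{proposition}

\begin{proof}
Add $e$ times the second equation of \eqref{e:hall} to the first, and use $-(u\cdot\nabla)u=u\times\curl u-\nabla|u|^2/2$. The result says that $(\partial_t+L_u)\nu^\flat$ is exact, which gives \eqref{e:frozen}. For the converse, define $\nu_t$ by \eqref{e:frozen}, and put $A=(\nu-u)/e$ and $\F=\dot u+(u\cdot\nabla)u-\curl B\times B$.
\end{proof}

\begin{definition}\label{def:stab}
An equilibrium $(u_e,A_e)$ is \emph{stabilizable} if for each $\eps>0$ there is $\delta>0$ with the following property. Every $(u_0,A_0)\in\X\times\X$ at $H^1$ distance less than $\delta$ from $(u_e,A_e)$ is the initial value of a solution which stays at $H^1$ distance less than $\eps$ for all $t\ge0$.
\end{definition}

Any feedback law whose closed loop has global smooth solutions and is Lyapunov stable in $H^1$ makes the equilibrium stabilizable. This includes time dependent and dynamic laws.

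\subsection{Stabilizability of shear flow}
For $U,A_1\in C^\infty[0,H]$ the fields $u_e=U(y)e_x$ and $A_e=A_1(y)e_x$ form an equilibrium with $\F=0$. We have $\om_e=\Om e_z$, and we set
\[
 \Om=-(U+eA_1)',\qquad \bar U=\frac1H\int_0^HU,\qquad \Psi(y)=\int_0^y(U-\bar U).
\]
Escape will be measured by
\[
 d(u,A)=\|u-u_e\|_{L^2}+\|\om-\om_e\|_{L^2},
\]
which is at most a constant times the $H^1$ distance to $(u_e,A_e)$.

\begin{theorem}\label{thm:main}
The equilibrium $(Ue_x,A_1e_x)$ on $M$ is stabilizable if, and only if, $\Om\Psi\equiv0$. More precisely:
\begin{enumerate}[\upshape (1)]
\item If $\Om\Psi\not\equiv0$, there are $a\in C^\infty(\An)$ and $\eps,T_*>0$ such that, for every $0<\delta\le1$, no solution with
\begin{equation}\label{e:data}
 u_0=u_e+\delta\,a(x,y)\,e_z,\qquad A_0=A_e
\end{equation}
satisfies $d(u_t,A_t)\le\eps$ for all $0\le t\le T_*/\delta$.
\item If $\Om\Psi\equiv0$, the solutions required in Definition~\ref{def:stab} exist. After a short transient their velocity is a time periodic field which does not depend on the initial state.
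\end{enumerate}
\end{theorem}

Part (1) is proved in Sections~\ref{sec:circ} and~\ref{sec:escape}, and part (2) in Section~\ref{sec:rolls}. Since the data \eqref{e:data} converge in $C^\infty$ as $\delta\to0$, part (1) also excludes stabilization in $H^s$ for every $s\ge1$, even with a loss of derivatives.

\begin{corollary}\label{cor:gamma}
Let $U$ be non-constant. If $A_e=-\gamma e^{-1}u_e$ with $\gamma\in\R$, the equilibrium is stabilizable exactly when $\gamma=1$. If $U$ is real analytic and $A_1$ is arbitrary, it is stabilizable exactly when $\om_e=0$.
\end{corollary}

\begin{proof}
In the first case $\Om=-(1-\gamma)U'$, so $\int_0^H\Om\Psi=(1-\gamma)\int_0^H(U-\bar U)^2$. In the second case the zeros of $\Psi$ are isolated.
\end{proof}

\begin{remark}[The escape time is sharp]\label{rem:time}
The triple
\[
 u_t=u_e+\delta\,a(x-tU(y),y)\,e_z,\qquad A_t=A_e,\qquad \F=0
\]
is a solution with data \eqref{e:data}, of a type that is classical for the Euler equation (\cite{Yu,BT}). It satisfies $d\le C\delta(1+t)$. Hence the order $1/\delta$ in part (1) cannot be lowered.
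\end{remark}

\section{Nonlinear circulation}\label{sec:circ}

\subsection{Words and simple curves}
Let $n\ge1$, and let $\mathbf b=(b_1,\dots,b_n)$ be interior points of $\An$ whose $x$-coordinates are distinct and nonzero. Cut $\An$ along the segment $x=0$, labelled $\theta$, and along the vertical segments from $b_i$ to the bottom wall, labelled $g_i$. The cut surface is a disc.

Let $c$ be a path in $\An\setminus\{b_1,\dots,b_n\}$ whose end points are not on the cuts $g_i$. Record its crossings with the cuts, with exponent $+1$ in the direction of increasing $x$. This gives an element $w_{\mathbf b}(c)$ of the free group on $\theta,g_1,\dots,g_n$. An end point with $x=0$ counts as lying on the side $x>0$, and $c$ is first made transverse to the cuts. The element is multiplicative under concatenation and invariant under homotopies which fix the end points and avoid the $b_i$. Freely homotopic loops give conjugate elements.

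In a reduced word, count the occurrences of $\theta\theta$, overlaps allowed, and subtract those of $\theta^{-1}\theta^{-1}$. Let $q$ be the homogenization of this count. By \cite{Br} (see also \cite[Chapter~2]{scl}), $q$ is invariant under conjugation and there is an absolute constant $D$ such that
\[
 |q(ww')-q(w)-q(w')|\le D,\qquad q(w^k)=k\,q(w)\quad(k\in\Z).
\]
On a cyclically reduced word, $q$ is the same count read cyclically. Thus $q(\theta)=1$ and $q(g_i)=0$.

\begin{lemma}\label{lem:simple}
The following hold.
\begin{enumerate}[\upshape (1)]
\item If $c$ lies in the bottom wall then $|q(w_{\mathbf b}(c))|\le1$, and the value is $0$ if $c$ is a loop.
\item Let $\kappa$ be a simple closed curve which avoids the $b_i$ and winds once around $\An$ in the positive direction. Then $q(w_{\mathbf b}(\kappa))$ is $1$ if all $b_i$ lie below $\kappa$, and $0$ otherwise.
\end{enumerate}
\end{lemma}

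\begin{proof}
(1) Number the $b_i$ from left to right. The reduced word is a subword of a power of $\theta g_1\cdots g_n$, and for a loop it is conjugate to such a power.

(2) If all $b_i$ lie below $\kappa$, then $\kappa$ is homotopic to the top wall, whose word is $\theta$. If some $b_i$ lies above, then $g_i$ has exponent sum $1$, so the word is not conjugate to $\theta^{\pm1}$. In this case isotope $\kappa$ to minimize the number of crossings with the cuts. Its crossing sequence is then cyclically reduced, since a cancelling pair would give a bigon and an innermost bigon can be removed.

Suppose that the sequence contains $\theta^{\pm2}$. Then a subarc of $\kappa$ joins the two sides of the cut $\theta$ and meets no other cut. Its end points have different heights, as it is not all of $\kappa$. Follow $\kappa$ beyond the higher end point. It enters the region above the subarc, which contains no cut $g_i$. It cannot return to the side from which it entered, because the sequence is reduced. Hence it reaches the opposite side at a still greater height. This repeats indefinitely, which is impossible for a closed curve. So $q(w_{\mathbf b}(\kappa))=0$.
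\end{proof}

Let $\Gamma_{y,z}\subset M$ be the circle $x\mapsto(x,y,z)$. The image of this circle under a diffeomorphism need not project to a simple curve. We therefore use the following case of a theorem of Waldhausen (\cite{Wa}; see \cite[Chapter~VI]{Ja}): \emph{if $\Sigma$ is a compact connected orientable surface with nonempty boundary, then every embedded $\pi_1$-injective torus in the interior of $\Sigma\times\T$ is isotopic to $\kappa\times\T$ for a simple closed curve $\kappa\subset\Sigma$.}

\begin{lemma}\label{lem:torus}
Let $\phi$ be a diffeomorphism of $M$ isotopic to the identity. Suppose that the circles $\phi(\{b_i\}\times\T)$ do not meet the level $y\in(0,H)$. Then $q(w_{\mathbf b}(\pi\phi^{-1}\Gamma_{y,z}))$ is $1$ if they all lie below this level, and $0$ otherwise.
\end{lemma}

\begin{proof}
The preimage under $\phi$ of the level is a torus. It lies in $\Sigma\times\T$, where $\Sigma$ is $\An$ with small discs around the $b_i$ removed. It is $\pi_1$-injective in $M$, hence also in $\Sigma\times\T$. So it is isotopic there to some $\kappa\times\T$, and $\pi\phi^{-1}\Gamma_{y,z}$ is freely homotopic in $\Sigma$ to a power of $\kappa$. As it winds once around $\An$, it is homotopic to $\kappa$ with the positive orientation. The isotopy does not change which boundary components lie on the side of the bottom wall. Now apply Lemma~\ref{lem:simple}(2).
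\end{proof}

\subsection{Averaging over closed vortex lines}
Let $R$ be a compact set of positive area in the interior of $\An$ on which $\Om\ne0$. Consider a solution with $\om_0=\Om e_z$ on $R$, so that $\{b\}\times\T$ is a vortex line for each $b\in R$. Let $m$ be the probability measure on $R$ proportional to $\Om^2dx\,dy$. Fix a real polynomial $P(s)=\sum_{n\ge1}P_ns^n$. For a smooth path $c$ in $M$ define
\begin{equation}\label{e:Q}
 Q_t(c)=\sum_nP_n\int_{R^n}q\big(w_{\mathbf b}(\pi\phi_t^{-1}c)\big)\,dm^n(\mathbf b).
\end{equation}
The integrand is defined and locally constant on an open set of full measure. Its integrability is checked below. By construction $Q_t(\phi_tc)=Q_0(c)$.

For a smooth map $h:[0,1]^2\to M$ let
\[
 \flux_t(h)=\int_{[0,1]^2}\big|\det(\om_t\circ h,\partial_1h,\partial_2h)\big|
\]
be the unsigned flux. By \eqref{e:frozen}, $\flux_t(\phi_th)=\flux_0(h)$. The \emph{curtain} under a path $(X,Y,Z)(s)$ is the map $(s,r)\mapsto(X(s),rY(s),Z(s))$.

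\begin{proposition}\label{prop:stokes}
There is a constant $C$, depending only on $P$, $R$ and $\Om$, such that the following hold.
\begin{enumerate}[\upshape (1)]
\item $Q_t$ changes sign when the path is reversed. On loops it does not depend on the base point, and $Q_t(c^k)=kQ_t(c)$. If $c$ is homotopic to $c_1c_2$, with fixed end points, within the image of a smooth curve, then $|Q_t(c)-Q_t(c_1)-Q_t(c_2)|\le C$.
\item In the bottom wall, $|Q_t|\le C$ on paths and $Q_t=0$ on loops.
\item If $c_1,\dots,c_4$ are the consecutive oriented sides of $h$, then
\[
 \Big|\sum_{j=1}^4Q_t(c_j)\Big|\le C\big(1+\flux_t(h)\big).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
It suffices to take $t=0$. For almost every $\mathbf b$, the $b_i$ are regular values of $\pi h$ and are not attained on the boundary of the square. Let $N(\mathbf b)$ be the total number of their preimages. Removing small discs around the preimages shows that the word of the boundary is a product of $N(\mathbf b)$ conjugates of letters $g_i^{\pm1}$. Since $q$ vanishes on these conjugates,
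\begin{equation}\label{e:pointwise}
 \Big|\sum_jq\big(w_{\mathbf b}(\pi c_j)\big)\Big|\le D\big(N(\mathbf b)+3\big).
\end{equation}
On $R$ the flux form of $\om_0$ is $\Om\,dx\wedge dy$, and the density of $m$ is at most a constant times $|\Om|$. The area formula gives $\int N\,dm^n\le Cn\flux_0(h)$.

Apply this first to the curtain under a path $c$. Its two vertical sides have trivial words for almost every $\mathbf b$, and its lower side is covered by Lemma~\ref{lem:simple}(1). Hence the integrand of \eqref{e:Q} is integrable. Integrating \eqref{e:pointwise} now proves (3). Items (1) and (2) follow from the properties of $q$ and Lemma~\ref{lem:simple}(1), because the projection of a smooth curve is a null set.
\end{proof}

\section{Escape under arbitrary control}\label{sec:escape}

Throughout this section $\Om\not\equiv0$.

\subsection{The perturbation}

\begin{lemma}\label{lem:pert}
For each $0<\sigma<1$ there are $a\in C^\infty(\An)$, $s_0>0$ and disjoint compact sets $R,S\subset\An$ of positive area such that:
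\begin{enumerate}[\upshape (1)]
\item $R$ lies in the interior, $\Om\ne0$ and $\nabla a=0$ on $R$, and $\int_R\Om^2\ge(1-\sigma)\int_\An\Om^2$;
\item each point of $S$ lies on an orbit of $(\partial_ya,-\partial_xa)$ which runs from one wall to the other in time at most $s_0$;
\item $|\An\setminus(R\cup S)|\le\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Vitali's covering theorem there is a finite union $R$ of disjoint closed discs, in the interior of $\An$ and in $\{\Om\ne0\}$, which satisfies the inequality in (1). Choose slightly larger concentric discs, still disjoint and interior. Define a smooth map $\Theta:\An\to\An$ to be the identity outside these, and to act in each of them by $r\mapsto f(r)$ on the radial coordinate. Here $f=0$ on the small disc, $f'>0$ outside it, and $f(r)=r$ near the outer radius. Then $\Theta$ maps $\An\setminus R$ diffeomorphically onto the complement of the centers.

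Put $a=\sin(2\pi x/L)\circ\Theta$ and $S=\Theta^{-1}(S'\times[0,H])$. Here $S'\subset\R/L\Z$ is compact and avoids the $x$-coordinates of the centers and the two critical points of the sine. Then $\nabla a\ne0$ on $S$, and $S$ is a union of level arcs of $a$, of bounded length, which join the walls. This gives (2), and (3) holds when $S'$ is large enough.
\end{proof}

\begin{remark}[Sinusoidal shear flow]
For \eqref{e:sin} we have $\Om=-(1-\gamma)\cos y$, which is nonzero almost everywhere. Then any non-constant $a=a(x)$ supported in a sufficiently short interval has these properties. The perturbation is a narrow spanwise jet.
\end{remark}

Fix $P$, $\sigma$ and $(a,R,S)$. Let $J,K\ge1$ be integers and $\tau=J^2$. We consider a solution with data \eqref{e:data} such that
\begin{equation}\label{e:close}
 d(u_t,A_t)\le\eps\le1\qquad\text{for }0\le t\le K\tau ,
\end{equation}
and all times below lie in this interval. Since $\om_0=\Om e_z+\delta(\partial_ya,-\partial_xa,0)$, Section~\ref{sec:circ} applies.

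Constants denoted $C_0$ depend only on $M$, $U$, $\Om$ and $P$. Constants denoted $C$ may also depend on $(a,R,S)$. Neither kind depends on $\delta$, $\eps$, $J$, $K$, $t$ or the solution. Define
\[
 \mu(y)=\frac{\int_0^y\Om^2}{\int_0^H\Om^2},\qquad G=P\circ\mu,\qquad
 \ell(y)=\int_0^yG\,U' .
\]

\subsection{Circulation along streamwise circles}

\begin{lemma}\label{lem:circles}
We have
\begin{equation}\label{e:pin}
 \int_R|\Om\circ\phi_t-\Om|\le C\eps .
\end{equation}
Moreover, for each $y\in[0,H)$ there is a function $\rho_{t,y}\ge0$ on $\T$ such that
\begin{equation}\label{e:circles}
 |Q_t(\Gamma_{y,z})-G(y)|\le C_0\sigma+\rho_{t,y}(z),\qquad
 \int_\T\rho_{t,y}\le C\eps^{1/4}.
\end{equation}
\end{lemma}

\begin{proof}
For $b\in R$ let $\mathcal L_b=\phi_t(\{b\}\times\T)$ and $r(b)=\int_\T|\om_t-\om_e|(\phi_t(b,z))\,dz$. Then $\int_Rr\le C\eps$. By \eqref{e:frozen},
\begin{equation}\label{e:line}
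 \Om(b)\,\partial_z\phi_t(b,z)=\om_t(\phi_t(b,z)).
\end{equation}
As $|\Om|$ is bounded below on $R$, the $y$-component shows that the height varies by at most $Cr(b)$ along $\mathcal L_b$. Since $\mathcal L_b$ winds once in $z$, integration of the $z$-component gives $|\Om(b)-\int_\T\Om(\phi_t(b,z))\,dz|\le r(b)$. Together these imply $|\Om(\phi_t(b,z))-\Om(b)|\le Cr(b)$ for all $z$, and \eqref{e:pin} follows.

For $y=0$ both terms on the left of \eqref{e:circles} vanish, so let $0<y<H$. Let $m_0$ be the $m$-measure of those $b$ for which $\mathcal L_b$ meets the level $y$, and $m_-$ the measure of those for which it lies below. The lines whose height varies by more than $\sqrt\eps$ have measure at most $C\sqrt\eps$. The other lines which meet the level are contained in a layer of volume at most $2L\sqrt\eps$. Since $\phi_t$ preserves volume, $m_0\le C\sqrt\eps$.

Let $\lambda$ be the probability measure on $M$ with density proportional to $\Om^2$. By \eqref{e:pin},
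\[
 \big|\lambda(\phi_t(R)\cap E)-\lambda(R\cap\phi_t^{-1}E)\big|\le C\eps
\]
for every measurable set $E$. Taking $E=M$ gives $\lambda(\phi_t(R))\ge1-\sigma-C\eps$. Now let $E$ be the region below the level $y$, so that $\lambda(E)=\mu(y)$. Then $\lambda(R\cap\phi_t^{-1}E)$ is within $\sigma+C\eps$ of $\mu(y)$. Its quotient by $\lambda(R)\ge1-\sigma$ lies in $[m_-,m_-+m_0]$. Therefore
\[
 |m_--\mu(y)|\le2\sigma+C\sqrt\eps .
\]

By Lemma~\ref{lem:torus}, the tuples $\mathbf b$ for which no $\mathcal L_{b_i}$ meets the level contribute exactly $P(m_-)$ to $Q_t(\Gamma_{y,z})$. It remains to bound the contribution of the other $n$-tuples, which have measure at most $nm_0$.

Let $N_z(b)$ be the number of points of $\mathcal L_b$ with third coordinate $z$. Apply the argument for \eqref{e:pointwise} to the preimage under $\phi_t$ of the annulus between $\Gamma_{0,z}$ and $\Gamma_{y,z}$. For almost every $\mathbf b$, the word of $\pi\phi_t^{-1}\Gamma_{y,z}$ is a product of at most $\sum_iN_z(b_i)$ conjugates of letters $g_i^{\pm1}$ and one conjugate of the word of a loop in the bottom wall. Hence $|q|\le D\sum_iN_z(b_i)$ on this word. Further, $\int_\T N_z(b)\,dz$ is at most the length of $\mathcal L_b$, whose norm in $L^2(m)$ is at most $C\|\om_t\|_{L^2}\le C$ by \eqref{e:line}. By the Cauchy--Schwarz inequality, these tuples contribute at most $C\sqrt{m_0}\le C\eps^{1/4}$ in $L^1(dz)$.
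\end{proof}

\subsection{Circulation along vertical segments}
For $p=(X,Y,Z)\in M$ and $s\ge0$ define a path from the bottom wall to $p$ by
\[
 c^s_p(y)=\big(X+s(U(y)-U(Y)),\,y,\,Z\big),\qquad 0\le y\le Y.
\]
Thus $c^0_p$ is a vertical segment, and $c_p^s$ is a vertical segment which has been sheared by $u_e$ for time $s$. Set
\[
 \chi_t(p)=Q_t\big(c^0_{\phi_t(p)}\big).
\]
The next lemma bounds the total change of $\chi_t$, and the one after it computes the increments.

\begin{lemma}\label{lem:bound}
$\int_S|\chi_t-\chi_0|\le C/\delta$.
\end{lemma}

\begin{proof}
For $p\in S$ let $\beta_p$ be the piece of the orbit of $\om_0$ between the bottom wall and $p$, oriented towards $p$. Its time length is at most $s_0/\delta$, and $\phi_t\beta_p$ is an integral curve of $\pm\om_t$. Put
\[
 f_t(x,y,z)=|\om_t(x,y,z)|\int_0^H|\om_t(x,y',z)|\,dy' .
\]
The unsigned flux through the curtain under $\phi_t\beta_p$ is at most the time integral of $f_t\circ\phi_t$ along $\beta_p$. Since $Q_t(\phi_t\beta_p)=Q_0(\beta_p)$, Proposition~\ref{prop:stokes} gives
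\[
 |\chi_t(p)-Q_0(\beta_p)|\le C+C\int_{\beta_p}f_t\circ\phi_t\,ds .
\]
The flow of $\om_0$ preserves volume wherever it is defined. So the integral of the right side over $S$ is at most $C+C\delta^{-1}\int_Mf_t$, and $\int_Mf_t\le H\|\om_t\|_{L^2}^2\le C$. The same bound holds at time $0$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:incr}
For $0\le t\le(K-1)\tau$,
\[
 \int_S\Big|\chi_t-\chi_{t+\tau}-\frac\tau L\,\ell\circ\phi_{t+\tau}\Big|
 \le C_0\sigma\tau|S|+C\big(\tau^{1/2}+\tau^3\eps^{1/4}\big).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: sheared segments are nearly material.}
Let $p_s=\phi_{t+s}(p)$ have height $Y_s$, and put
\[
 h(s,y)=c^s_{p_s}(y),\qquad \tilde h(s,y)=\phi_{t+s}^{-1}\big(h(s,y)\big),\qquad
 0\le s\le\tau,\quad 0\le y\le Y_s .
\]
The sides of $\tilde h$ are $\phi_t^{-1}c^0_{p_0}$, $\phi_{t+\tau}^{-1}c^\tau_{p_\tau}$, the constant path at $p$, and a path in the bottom wall. Hence
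\[
 |\chi_t(p)-Q_{t+\tau}(c^\tau_{p_\tau})|\le C+C\flux_0(\tilde h).
\]
By \eqref{e:frozen}, with all fields taken at time $t+s$,
\[
 \flux_0(\tilde h)=\iint\big|\det\big(\om(h),\,\partial_sh-u(h),\,\partial_yh\big)\big|\,dy\,ds .
\]
Writing $v=u-u_e$, we compute
\[
 \partial_sh-u(h)=\big(v_x(p_s)-sU'(Y_s)v_y(p_s),\ 0,\ v_z(p_s)\big)-v(h),
 \qquad|\partial_yh|\le C\tau .
\]
The integrand is thus at most $C\tau^2|\om(h)|\,(|v(p_s)|+|v(h)|)$. For fixed $s$ the map $p\mapsto p_s$ preserves volume. Also $\int_M\int_0^Yf(c^s_p(y))\,dy\,dp\le H\int_Mf$ for $f\ge0$, by translation invariance in $x$. The Cauchy--Schwarz inequality and \eqref{e:close} yield
\begin{equation}\label{e:step1}
 \int_M|\chi_t(p)-Q_{t+\tau}(c^\tau_{p_\tau})|\,dp\le C+C\tau^3\eps .
\end{equation}

\emph{Step 2: comparison of sheared and vertical segments.}
Write $Q$, $\om$ and $\rho_y$ for the objects at time $t+\tau$, and let $p=(X,Y,Z)$ be any point. For $0\le j\le J$ put
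\[
 y_j=\min(jH/J,\,Y),\qquad k_j=\big\lfloor\tau(U(y_j)-U(Y))/L\big\rfloor .
\]
Then $|k_{j+1}-k_j|\le C_0J$, and $k_{j+1}\ne k_j$ only if $y_j=jH/J<Y$. We describe paths in the slice $z=Z$ by their lifts to $x\in\R$. Let $\eta_j$ be the horizontal segment from $(X+k_jL,y_j)$ to $c^\tau_p(y_j)$. Then $\eta_0$ lies in the bottom wall and $\eta_J$ is constant.

For $y_j\le y\le y_{j+1}$ join the line $x=X+k_{j+1}L$ to $c^\tau_p$ by horizontal segments. These have length at most $CJ$. So the resulting surface has unsigned flux at most $CJ\Phi_j$, where $\Phi_j$ is the integral of $|\om(\cdot,\cdot,Z)|$ over the part of $\An$ between $y_j$ and $y_{j+1}$. Its upper side is $\eta_{j+1}$. Its lower side is homotopic within $\Gamma_{y_j,Z}$ to $\Gamma_{y_j,Z}^{\,k_j-k_{j+1}}\eta_j$. By Proposition~\ref{prop:stokes},
\[
 Q\big(c^\tau_p|_{[y_j,y_{j+1}]}\big)-Q\big(c^0_p|_{[y_j,y_{j+1}]}\big)
 +Q(\eta_j)-Q(\eta_{j+1})-(k_{j+1}-k_j)\,Q(\Gamma_{y_j,Z})
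\]
is at most $C+CJ\Phi_j$ in absolute value. Summing over $j$ and using Proposition~\ref{prop:stokes}(1),(2) gives
\[
 \Big|Q(c^\tau_p)-Q(c^0_p)-\sum_{j<J}(k_{j+1}-k_j)\,Q(\Gamma_{y_j,Z})\Big|
 \le CJ\Big(1+\int_\An|\om(\cdot,\cdot,Z)|\Big).
\]
Now $k_{j+1}-k_j$ is within $1$ of $\tau(U(y_{j+1})-U(y_j))/L$, and $G$ is Lipschitz. So $\sum_j(k_{j+1}-k_j)G(y_j)$ is within $C(J+\tau/J)=2CJ$ of $\tau\ell(Y)/L$. With \eqref{e:circles} we obtain
\[
 \Big|Q(c^\tau_p)-Q(c^0_p)-\frac\tau L\ell(Y)\Big|
 \le C_0\sigma\tau+CJ\Big(1+\int_\An|\om(\cdot,\cdot,Z)|+\sum_{j<J}\rho_{jH/J}(Z)\Big).
\]
The integral of the right side over $\phi_{t+\tau}(S)$ is at most $C_0\sigma\tau|S|+CJ+CJ^2\eps^{1/4}$. Combining this with \eqref{e:step1} proves the lemma.
\end{proof}

\begin{proposition}\label{prop:mean}
Define
\[
 \ell^-(y)=\int_0^y\big(U(y)-U(y')\big)\,dG(y'),\qquad
 \ell^+(y)=\int_y^H\big(U(y)-U(y')\big)\,dG(y').
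\]
Under assumption \eqref{e:close}, for both signs,
\begin{equation}\label{e:mean}
 \Big|\frac1K\sum_{k=1}^K\int_S\ell^\pm\circ\phi_{k\tau}\Big|
 \le C_0\sigma|S|+C\Big(\tau^{-1/2}+\tau^2\eps^{1/4}+\frac1{\delta K\tau}\Big).
\end{equation}
\end{proposition}

\begin{proof}
Since $G(0)=0$, integration by parts gives $\ell^-=\ell$. Sum Lemma~\ref{lem:incr} over $t=0,\tau,\dots,(K-1)\tau$, apply Lemma~\ref{lem:bound}, and divide by $K\tau/L$.

The rotation $(x,y,z)\mapsto(x,H-y,-z)$ preserves \eqref{e:hall}, the form of the equilibrium and of the data, and the properties in Lemma~\ref{lem:pert}. The function $\ell^-$ of the rotated equilibrium, for the polynomial $P(1)-P(1-s)$, is $\ell^+(H-y)$. This gives the other sign.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(1)}
The function $\mu$ is injective on $\{\Om\ne0\}$ and carries the measure $d\mu$ to Lebesgue measure on $[0,1]$. Hence the polynomials in $\mu$ are dense in $L^2(d\mu)$. Note that $dG=P'(\mu)\,d\mu$. We choose $P$ first and $\sigma$ afterwards, in two cases.

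\emph{Case 1: $U$ is not constant on $\{\Om\ne0\}$.}
By density there is $P$ with $\int dG=0$ and $\Lambda:=-\int U\,dG\ne0$. Then $\ell^-+\ell^+\equiv\Lambda$. Adding the two inequalities \eqref{e:mean} bounds $|\Lambda|\,|S|$ by twice their right side. Choose $\sigma$ such that $2C_0\sigma\le|\Lambda|/2$.

\emph{Case 2: $U$ equals a constant $U_0$ on $\{\Om\ne0\}$.}
Then $\ell^-=G\,(U-U_0)$ and $\ell^+=(G(H)-G)(U-U_0)$. With $\Psi_0(y)=\int_0^y(U-U_0)$ we have
\[
 \int_0^H\ell^+=\int\Psi_0\,dG,\qquad \int_0^H\ell^-=\int\big(\Psi_0(H)-\Psi_0\big)\,dG .
\]
If both integrals vanished for all $P$, then $\Psi_0=0$ on $\{\Om\ne0\}$ and $\Psi_0(H)=0$. This would mean $U_0=\bar U$ and $\Om\Psi\equiv0$. So there are $P$ and a sign such that $\Lambda:=\int_M\ell^\pm\ne0$.

The function $\ell^\pm$ vanishes where $\Om\ne0$. By \eqref{e:pin}, the set of $p\in R$ with $\Om(\phi_t(p))=0$ has volume at most $C\eps$. Since $\int_M\ell^\pm\circ\phi_t=\Lambda$, Lemma~\ref{lem:pert}(3) gives
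\[
 \Big|\int_S\ell^\pm\circ\phi_t-\Lambda\Big|\le C_0\sigma+C\eps .
\]
Choose $\sigma$ such that $C_0\sigma(1+|M|)\le|\Lambda|/2$.

In both cases the choice of $\sigma$ is legitimate because $C_0$ does not depend on $(a,R,S)$. Fix these by Lemma~\ref{lem:pert}. Inequality \eqref{e:mean} now shows that \eqref{e:close} implies
\[
 1\le C\Big(\tau^{-1/2}+\tau^2\eps^{1/4}+\frac1{\delta K\tau}\Big).
\]
Fix $\tau$, and then $\eps$, so that the first two terms contribute at most $1/2$. It follows that $K\tau\le2C/\delta$. Put $T_*=2C+\tau$. If $d\le\eps$ held on $[0,T_*/\delta]$, we could take $K=\lfloor T_*/(\delta\tau)\rfloor\ge1$, for which $K\tau>2C/\delta$. This is a contradiction. \qed

\section{Stabilization by slow streamwise rolls}\label{sec:rolls}

Assume now that $\Om\Psi\equiv0$, and let $V=U-\bar U=\Psi'$. Both $\Psi$ and $V$ vanish on $\supp\Om$, and $\Psi(0)=\Psi(H)=0$. So $V$ has mean zero on each component $I$ of $[0,H]\setminus\supp\Om$, and it vanishes at those end points which do not belong to $I$. We shall stir such layers slowly in the $(y,z)$-plane, so that all particles have exactly the same mean streamwise velocity.

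\subsection{Averaging the shear}
Fix a component $I$ and let $\Sigma=I\times\T$, with coordinates $(y,z)$. Its boundary consists of the walls contained in it, if any. Let $E$ be the space of smooth compactly supported functions on $\Sigma$ with mean zero, equipped with the $H^1$ norm. They need not vanish on $\partial\Sigma$. Let $\G$ be the group of time-one maps of time dependent, compactly supported, divergence free fields on $\Sigma$ which are tangent to $\partial\Sigma$. For $\eta>0$ let
\[
 \mathcal B=\{W\in E:\ \|W-V\|_{H^1(\Sigma)}<\eta\}.
\]

\begin{lemma}\label{lem:convex}
The convex hull $\mathcal C$ of $\{W\circ\psi: W\in\mathcal B,\ \psi\in\G\}$ contains $0$.
\end{lemma}

\begin{proof}
Each $\psi\in\G$ acts on $E$ as a bounded invertible operator. So $\mathcal C$ is open, convex and $\G$-invariant. Let $\langle\cdot\rangle$ denote the average over $z$. If $W\in\mathcal C$ then all $z$-translates of $W$ lie in $\mathcal C$, as one sees from the flow of $\zeta(y)e_z$ with a cutoff $\zeta$. Hence $\langle W\rangle\in\mathcal C$, since otherwise a continuous functional would separate it from the open convex set $\mathcal C$.

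\emph{Step 1: removal of the boundary values.}
By the properties of $V$, the set $\mathcal B$ contains a function $W(y)$. Suppose $0\in I$. Points have zero $H^1$ capacity in two dimensions. So there is $f\in E$ of arbitrarily small norm such that $0\le f\le1$ on the circle $y=0$, $f=1$ on an arc of this circle, and $f=0$ on the rest of $\partial\Sigma$.

Every vector field on the circle extends to an admissible field supported near it, by a stream function $y\zeta(y)g(z)$. So some $\psi\in\G$ maps half of the circle into the arc, and then $\langle f\circ\psi\rangle(0)\ge1/2$. Therefore $\langle(W-kf)\circ\psi\rangle$ vanishes at $y=0$ for some $|k|\le2|W(0)|$. We have $W-kf\in\mathcal B$ if $f$ was chosen small enough. If $H\in I$, we treat that wall in the same way and at the same time.

This yields a function of $y$ in $\mathcal C$ which vanishes at both ends of $I$. As $\mathcal C$ is open, it also contains a function $W_1(y)$ supported in $(\alpha,\beta)$, where $[\alpha,\beta]$ lies strictly between the end points of $I$.

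\emph{Step 2: smoothing.}
For small $s>0$, the map $(y,z)\mapsto(y+s\cos2\pi z,z)$ agrees on $[\alpha-2s,\beta+2s]\times\T$ with an element of $\G$, obtained by cutting off its stream function. Define
\[
 \mathcal Mf(y)=\int_\T f(y+s\cos2\pi z)\,dz .
\]
If $f\in\mathcal C$ is supported in $[\alpha,\beta]\times\T$, it follows that $\mathcal M^2\langle f\rangle\in\mathcal C$. The Fourier multiplier of $\mathcal M^2$ is the squared Bessel function $J_0(s\xi)^2=O((1+|\xi|)^{-1})$. So $\mathcal M^2$ is bounded from $L^2(\R)$ to $H^1(\R)$.

\emph{Step 3: separation.}
Suppose $0\notin\mathcal C$. By the Hahn--Banach theorem, some continuous functional $\Lambda$ on $E$ is positive on $\mathcal C$. By Step~2, $\Lambda_1(f)=\Lambda(\mathcal M^2\langle f\rangle)$ extends continuously to the mean zero functions in $L^2([\alpha,\beta]\times\T)$. Moreover $\Lambda_1(W_1\circ\psi)>0$ for every $\psi\in\G$ supported in the rectangle $(\alpha,\beta)\times(0,1)$.

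By \cite{BG}, every measure preserving map of a rectangle is an $L^2$ limit of time-one maps of smooth, time dependent, divergence free fields compactly supported in its interior. Apply this to the cyclic shift of $[\alpha,\beta)$ by $r$, and let $W_1^r$ be the shifted function. We get $\Lambda_1(W_1^r)\ge0$. This is a continuous function of $r$. Its integral over a period vanishes, because $W_1$ has mean zero. Hence $\Lambda_1(W_1)=0$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:loop}
If $\Om\Psi\equiv0$, then for each $\eps>0$ there is a smooth curve $\tilde u_t$ in $\X$, periodic with some period $T$, such that:
\begin{enumerate}[\upshape (1)]
\item $\|\tilde u_t-u_e\|_{H^1}<\eps$ for all $t$;
\item $\tilde u_t=\bar Ue_x$ on $\supp\Om$;
\item the flow of $\tilde u$ at time $T$ is the translation by $T\bar Ue_x$.
\end{enumerate}
\end{proposition}

\begin{proof}
For one component $I$, Lemma~\ref{lem:convex} gives a convex combination $\sum_i\lambda_iW_i\circ\psi_i=0$. Choose a smooth loop $(\psi^r,W^r)$, $r\in\R/\Z$, in $\G\times\mathcal B$, with supports in a fixed compact set. We require that $\psi^0$ is the identity and that the loop passes through all $(\psi_i,W_i)$. Reparametrize it to spend a time close to $\lambda_i$ near $(\psi_i,W_i)$. In this way $\varrho=\int_0^1W^r\circ\psi^r\,dr$ becomes arbitrarily small in $E$, while the image of the loop remains the same compact set. So we may replace $W^r$ by $W^r-\varrho\circ(\psi^r)^{-1}$ without leaving $\mathcal B$. Then
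\begin{equation}\label{e:zero}
 \int_0^1W^r\circ\psi^r\,dr=0 .
\end{equation}

The function $V$ is the sum, convergent in $H^1$, of its restrictions to the components. Carry out the construction on finitely many of them, with $\eta$ small, and put $W^r=0$ and $\psi^r=\mathrm{id}$ elsewhere. We can thus achieve \eqref{e:zero} on $[0,H]\times\T$ together with $\|W^r-V\|_{H^1(M)}<\eps/2$. Let $\xi^r$ be the field in the $(y,z)$-plane which generates $\psi^r$, and define
\[
 \tilde u_t=\big(\bar U+W^{t/T}\big)e_x+T^{-1}\xi^{t/T}.
\]
Item (2) is clear, and (1) holds for large $T$. The flow moves $(y,z)$ by $\psi^{t/T}$ and adds $t\bar U+T\int_0^{t/T}W^r\circ\psi^r\,dr$ to $x$. Hence (3) follows from \eqref{e:zero}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(2)}
Let $\tilde u$ be as in Proposition~\ref{prop:loop}, with flow $\tilde\phi_t$. By (3), the derivatives of each order of $\tilde\phi_t\circ\tilde\phi_s^{-1}$ are bounded uniformly in $s$ and $t$. The projection $\PP$ is bounded on $H^1$. By \eqref{e:frozen}, the solution operators of the linear equation $\dot\nu=\PP(\tilde u\times\curl\nu)$ are therefore bounded on $H^1$ by a constant $C_\eps$. By (2), $\tilde u\times\om_e=-\bar U\Om(y)e_y$ is a gradient. So $\nu_e=u_e+eA_e$ is a stationary solution of this equation.

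Let $(u_0,A_0)$ satisfy $\|u_0-u_e\|_{H^1}<\delta\le\eps$ and $\|\nu_0-\nu_e\|_{H^1}<\delta$. Using Proposition~\ref{prop:kelvin}, prescribe
\[
 u_t=\tilde u_t+\zeta(t/t_0)\,(u_0-\tilde u_t),
\]
where $\zeta$ is smooth, $0\le\zeta\le1$, $\zeta(0)=1$ and $\zeta=0$ on $[1,\infty)$. By convexity $\|u_t-u_e\|_{H^1}<\eps$. The spatial derivatives of $u_t$ are bounded independently of $t_0$. So for $t_0$ small, depending on the data, $\|\nu_t-\nu_e\|_{H^1}\le2\delta$ on $[0,t_0]$. For $t\ge t_0$ it follows that $\|\nu_t-\nu_e\|_{H^1}\le2C_\eps\delta$.

Choose $\delta\le\eps/(2+2C_\eps)$. Then $u_t$ and $\nu_t$ stay within $\eps$ of $u_e$ and $\nu_e$ for all time. Since $A=(\nu-u)/e$ and $\eps$ was arbitrary, this proves the claim. \qed

\begin{remark}[Shear need not stretch]\label{rem:nostretch}
Proposition~\ref{prop:loop} with $\Om=0$ applies to every profile $U$. Thus every shear flow is $H^1$-close, uniformly in time, to a velocity field under which all smooth frozen-in fields remain bounded in every $C^k$ norm. Closeness of the velocity alone forces no growth. What Theorem~\ref{thm:main}(1) forbids is keeping $u$ and $\om$ close to equilibrium together.
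\end{remark}

\section{Comparison to energy-Casimir and topological techniques}\label{sec:comp}

The shear flow results of \cite{H21,H23} rely on the energy-Casimir method, with the integral of the squared vorticity as Casimir function. This integral is not conserved in three dimensions, where the difficulties of the method are well known (\cite{AK}). But the failure of one method does not exclude stabilization by another, and neither does the growth of the uncontrolled solution in Remark~\ref{rem:time}. That solution grows for $\gamma=1$ too, where stabilization is possible. Theorem~\ref{thm:main}(1) applies to all control laws at once, with or without matching conditions or dissipation. The exceptional value $\gamma=1$ is the one at which the controlled metric of \cite[Section~4.4]{H23} degenerates.

Drivas, Elgindi and Jeong \cite{DEJ} ask to what extent twisting persists under time dependent perturbations of a planar shear flow; see also the correction appended to the arXiv version of their paper. The question treated here is of the same kind, but their arguments are two-dimensional and we use none of their results. By Proposition~\ref{prop:loop}, twisting can be removed altogether in three dimensions. The closed vortex lines take over the role of particles in the plane. Lemma~\ref{lem:torus} and Proposition~\ref{prop:stokes} make this possible even though the lines are controlled only in $L^2$ and need not be graphs over $z$.

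Helicity and crossing numbers bound the energy of a frozen-in field from below on its orbit (\cite{AK,FH}). Such static bounds cannot give Theorem~\ref{thm:main}(1), because the orbit of $\om_0$ contains a field close to $\om_e$, namely $\om_0$. The functional \eqref{e:Q} constrains the motion along the orbit. It follows the averaging scheme of \cite{GG}, and the choice of $q$ is in the spirit of \cite{Ca,BM}. Using $n$ lines for every $n$ produces all the moments $\mu^n$, which is why the criterion is exact.

Polterovich \cite{Po} showed that averages of Hamiltonian pullbacks of a mean zero function can be made uniformly small on a closed connected symplectic manifold. Buhovsky and Stoki\'c \cite{BS} showed that, for smooth functions, they can be made to vanish. Neither statement holds in the presence of a wall on which the function is a nonzero constant. Lemma~\ref{lem:convex} overcomes this by an $H^1$-small change of the function.

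Two questions are left open. We do not know whether the open-loop controls of Section~\ref{sec:rolls} can be replaced by an autonomous feedback law. Further, the perturbation \eqref{e:data} has vortex lines which end on the walls, and we do not know whether the criterion changes if $\om_0$ is required to be tangent to $\partial M$.

\end{document}
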